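\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{stmaryrd}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\bound}{\mathrm{bound}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket_G}
\newcommand{\frag}[1]{\text{SPARQL}(#1)}
\newcommand{\frageq}{\frag{\bound,\allowbreak{=},\allowbreak{\neq_c}}}
\newcommand{\fragneq}{\frag{\bound,\allowbreak{\neq},\allowbreak{\neq_c}}}
\newcommand{\fragnb}{\frag{\neg\bound}}
\newcommand{\frageqneq}{\frag{{=},\allowbreak{\neq}}}
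\newcommand{\frageqc}{\frag{{=_c}}}
\newcommand{\start}{\mathit{start}}
\newcommand{\accept}{\mathit{accept}}
\newcommand{\reject}{\mathit{reject}}

\begin{document}

\title{A short proof of the satisfiability dichotomy \\
for SPARQL patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Van den Bussche and Picalausa considered six kinds of
filter constraints in SPARQL~1.0 patterns, and determined for
which combinations of them satisfiability is decidable.  The
negative half of their theorem rests on a separate undecidability
result for an algebra of binary relations.  We give a short,
direct proof.  A configuration of a two-counter machine is read
as an RDF triple, so that an accepting run, together with a
successor relation, is itself the graph that satisfies the
pattern.  One reduction serves all three minimal undecidable
fragments, and it needs no axioms about order, acyclicity or
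uniqueness of successors.  We also include the decision procedure
and NP-completeness for the two maximal decidable fragments.  The
only results used without proof are the simulation of Turing
machines by two-counter machines and the NP-hardness of CNF-SAT.
\end{abstract}

\section{Introduction}

An RDF graph is a finite set of triples, and SPARQL is the
language in which such graphs are normally queried.  In the
formalization of P\'erez, Arenas and Gutierrez \cite{PAG}, the
patterns of SPARQL~1.0 are built from triples with variables by
the operators AND, UNION, OPT and FILTER\@.  A pattern is
\emph{satisfiable} if it returns an answer on at least one graph.

Zhang, Van den Bussche and Picalausa \cite{ZVP} showed how the
decidability of this property depends on the constraints that may
be used in filters.  They consider the constraints $\bound(?x)$,
$?x={?y}$ and $?x=c$, and the negations of these three.  Their
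main theorem says that satisfiability is decidable, and indeed
NP-complete, for the fragments $\frageq$ and $\fragneq$, and
undecidable for every choice of constraints not contained in one
of these two.  Our purpose is to give a simpler proof of that
theorem.

Most of the work lies in the undecidable cases.  The proof in
\cite{ZVP} translates the algebra of binary relations with union,
composition and difference into SPARQL\@.  It does so in three
ways, from three variants of the satisfiability problem for that
algebra.  It then invokes a theorem of Tan, Van den Bussche and
Zhang \cite{TVZ}, whose proof has three stages of its own.
Context-free grammars are first encoded by expressions, using an
auxiliary transitive relation to exclude cycles; the vocabulary
is then reduced to two relations; and finally it is reduced to
one.  For unrestricted filters there is also a route through the
translation of relational algebra into SPARQL \cite{AG}, which
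leaves the encoding of computations to the proof of
Trakhtenbrot's theorem.

We replace this chain by a single reduction.  A configuration of
a two-counter machine consists of a number, a state and a number,
and is thus already a triple.  Each instruction becomes one or
two rules saying that some triples require the presence of
others.  Our pattern checks that the initial triples are there,
that no rule is violated, and that the rejecting state does not
occur.  An accepting machine satisfies the pattern with its own
run.  For a rejecting machine, the rules force the rejecting
state to occur, however degenerate the graph may be.  Machines
that run forever can be ignored, since no algorithm separates the
accepting machines from the rejecting ones.  This is why we never
have to verify that a graph is a faithful picture of a
computation.

The ingredients have known origins.  Describing a register
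machine by one implication per transition, and combining this
with recursive inseparability, is a classical method in
first-order logic, associated with Aanderaa and B\"orger; see
\cite[Chapter~2]{BGG}.  Kaminski and Kostylev \cite{KK} have used
inseparability, in their case for tilings, to study subsumption
of SPARQL patterns.  Subtracting a union of violations from an
initial expression is also the shape of the encoding in
\cite{TVZ}.  Our emulation of difference is a streamlined form of
the constructions in \cite{ZVP}; the version with $\neg\bound$ is
older \cite{AG,AP}.  For the decidable fragments we follow the
argument of \cite{ZVP}, with some steps merged.  What we
contribute is the direct reduction, which makes the algebra of
binary relations unnecessary.  Satisfiability for the additional
operators of SPARQL~1.1, which we do not treat, is studied in
\cite{ZVWW}.

Section~\ref{secdef} fixes the definitions and states the
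theorem.  Section~\ref{secdec} proves its positive half and
Section~\ref{secund} its negative half; these two sections are
independent.  Section~\ref{seconcl} concludes.

\section{Patterns and fragments} \label{secdef}

We work in the setting of \cite{ZVP}.

\subsection{Graphs and patterns}

There are four pairwise disjoint infinite sets: the \emph{IRIs}
$I$, the \emph{blank nodes} $B$, the \emph{literals} $L$, and the
\emph{variables} $V$.  Put $U = I \cup B \cup L$.  An \emph{RDF
graph} is a finite subset of $(I \cup B) \times I \times U$.  The
components of a triple are its \emph{subject}, \emph{predicate}
and \emph{object}.

A \emph{triple pattern} is an element of $(I \cup L \cup V)
\times (I \cup V) \times (I \cup L \cup V)$.  \emph{Patterns} are
obtained from triple patterns by forming $P_1 \UNION P_2$, $P_1
\AND P_2$, $P_1 \OPT P_2$ and $P_1 \FILTER C$.  Here the
\emph{constraint} $C$ is one of
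\[
\bound(?x), \quad \neg\bound(?x), \quad ?x={?y}, \quad
?x\neq{?y}, \quad ?x=c, \quad ?x\neq c,
\]
where $?x,?y \in V$ and $c \in I \cup L$, and where the two
variables in $?x \neq {?y}$ must be distinct.  We write $\var P$
and $\var C$ for the sets of variables occurring in $P$ and $C$.

\subsection{Semantics}

A \emph{mapping} is a function $\mu$ from a finite set $\dom\mu$
of variables to $U$.  It satisfies $\bound(?x)$ if $?x \in
\dom\mu$, and $\neg\bound(?x)$ otherwise.  It satisfies a
constraint $C$ of the other four kinds if $\var C \subseteq
\dom\mu$ and the stated equality or nonequality holds under
$\mu$.  Mappings are \emph{compatible} if they agree wherever
both are defined.  For sets of mappings, $\Omega_1 \Join
\Omega_2$ consists of the unions $\mu_1 \cup \mu_2$ of compatible
$\mu_1 \in \Omega_1$ and $\mu_2 \in \Omega_2$, and $\Omega_1
\smallsetminus \Omega_2$ consists of the members of $\Omega_1$
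that are compatible with no member of $\Omega_2$.

The set $\sem P$ of \emph{solutions} of $P$ on a graph $G$ is
given by the equations below, in which $t$ is a triple pattern
and $\mu(t)$ is the result of substituting values for its
variables:
\begin{align*}
\sem t &= \{\mu \mid \dom\mu = \var t \text{ and } \mu(t) \in G\}, \\
\sem{P_1 \UNION P_2} &= \sem{P_1} \cup \sem{P_2}, \\
\sem{P_1 \AND P_2} &= \sem{P_1} \Join \sem{P_2}, \\
\sem{P_1 \OPT P_2} &= (\sem{P_1} \Join \sem{P_2}) \cup
  (\sem{P_1} \smallsetminus \sem{P_2}), \\
\sem{P_1 \FILTER C} &= \{\mu \in \sem{P_1} \mid
  \mu \text{ satisfies } C\}.
\end{align*}
In particular, a triple pattern without variables has the empty
mapping as its only solution if it belongs to $G$, and has no
solution otherwise.  We call $P$ \emph{satisfiable} if $\sem P
\neq \emptyset$ for some RDF graph $G$.

\subsection{The dichotomy}

The six kinds of constraints are named $\bound$, $\neg\bound$,
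$=$, $\neq$, $=_c$ and $\neq_c$, in the order listed above.  For
a set $F$ of these names, $\frag F$ is the set of patterns that
use only constraints of the kinds in $F$.  The result to be
proved is the following.

\begin{theorem}[\cite{ZVP}] \label{thmmain}
If $F \subseteq \{\bound,{=},{\neq_c}\}$ or $F \subseteq
\{\bound,{\neq},{\neq_c}\}$, then satisfiability for $\frag F$ is
in NP, and it is NP-complete if moreover $\bound \in F$.  For
every other $F$ it is undecidable.
\end{theorem}

\section{Decidable fragments} \label{secdec}

In each of $\frageq$ and $\fragneq$, one mapping can satisfy all
constraints of a pattern at once.  What remains to be checked is
whether the variables of these constraints can be bound.

\subsection{Possible domains of solutions}

For a pattern $P$ without negated bound-constraints, define a
family $\Gamma(P)$ of sets of variables, the \emph{schemes} of
$P$.  For a triple pattern $t$, let $\Gamma(t)=\emptyset$ if the
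subject of $t$ is a literal, and $\Gamma(t)=\{\var t\}$
otherwise.  Further, let
\begin{align*}
\Gamma(P_1 \UNION P_2) &= \Gamma(P_1) \cup \Gamma(P_2), \\
\Gamma(P_1 \AND P_2) &= \{S_1 \cup S_2 \mid S_1 \in \Gamma(P_1),\
  S_2 \in \Gamma(P_2)\}, \\
\Gamma(P_1 \OPT P_2) &= \Gamma(P_1 \AND P_2) \cup \Gamma(P_1), \\
\Gamma(P_1 \FILTER C) &= \{S \in \Gamma(P_1) \mid \var C \subseteq S\}.
\end{align*}
This is the definition from \cite{ZVP}, except that literal
subjects are handled in the base case rather than by rewriting
the pattern beforehand.

\begin{theorem} \label{thmdec}
A pattern in $\frageq$ or in $\fragneq$ is satisfiable exactly
when it has a scheme.
\end{theorem}

\begin{proof}
Let $P$ be such a pattern.  For every subpattern $Q$ and every
graph $G$,
\begin{equation} \label{eqdom}
\mu \in \sem Q \quad\text{implies}\quad \dom\mu \in \Gamma(Q).
\end{equation}
This follows by induction on $Q$, comparing the two definitions
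clause by clause: no triple of $G$ has a literal subject, and a
mapping that satisfies a constraint $C$ of $P$ is defined on
$\var C$.  So a satisfiable pattern has a scheme.

For the converse, choose $h : \var P \to I$ with values that do
not occur in $P$.  Take $h$ constant for the first fragment and
injective for the second.  In both cases $h$ satisfies every
constraint in $P$.  Let $G$ consist of the triples $h(t)$, for
all triple patterns $t$ of $P$ whose subject is not a literal.
This is an RDF graph.  It suffices to show, by induction on
subpatterns $Q$, that for every $S \in \Gamma(Q)$ some
restriction of $h$ to a superset of $S$ lies in $\sem Q$.

For triple patterns this holds by the choice of $G$, and for
UNION it is immediate.  For AND, any two restrictions of $h$ are
compatible, and their union is again a restriction of $h$.  For
$Q_1 \FILTER C$, the restriction obtained for $Q_1$ is defined on
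$S \supseteq \var C$ and so satisfies $C$.  Finally let $Q = Q_1
\OPT Q_2$.  If $Q_2$ has no scheme, then by \eqref{eqdom} it has
no solution, so $Q$ has the same schemes and solutions as $Q_1$.
Otherwise every scheme of $Q$ is contained in a scheme of $Q_1
\AND Q_2$.  Since $\sem{Q_1 \AND Q_2} \subseteq \sem Q$, the
argument for AND then applies.
\end{proof}

\subsection{Complexity}

The first half of Theorem~\ref{thmmain} now follows.

\begin{corollary}
Satisfiability is in NP for $\frageq$ and for $\fragneq$.  It is
NP-hard already for $\frag\bound$ patterns without OPT.
\end{corollary}

\begin{proof}
Given $P$, guess one operand to keep at each UNION, and guess at
each OPT whether to turn it into AND or to keep only its left
operand.  By the definition of $\Gamma$, the schemes of $P$ are
those of the patterns that can result.  Such a pattern uses only
AND and FILTER, so it has at most one scheme, which can be
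computed in polynomial time.  By Theorem~\ref{thmdec}, this gives
membership in NP.

For hardness, take a CNF formula with variables $X_1,\dots,X_n$
and clauses $K_1,\dots,K_m$, and fix $c \in I$.  For $\ell$ of
the form $X_i$ or $\neg X_i$, let $P_\ell$ be the AND of
$(c,c,c)$ and all $(?x_j,c,c)$ with $\ell \in K_j$.  The schemes
of
\[
(P_{X_1} \UNION P_{\neg X_1}) \AND \cdots \AND
(P_{X_n} \UNION P_{\neg X_n})
\]
are the sets $\{?x_j \mid \alpha \text{ satisfies } K_j\}$, where
$\alpha$ ranges over the truth assignments.  After applying the
filters $\bound(?x_1),\dots,\bound(?x_m)$, a scheme is left
exactly when the formula is satisfiable.  Now apply
Theorem~\ref{thmdec}.
\end{proof}

\section{Undecidable fragments} \label{secund}

A set $F$ not covered by the previous section contains
$\neg\bound$, or $=_c$, or both $=$ and $\neq$.  The second half
of Theorem~\ref{thmmain} therefore amounts to the following.

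\begin{theorem} \label{thmund}
None of $\fragnb$, $\frageqneq$ and $\frageqc$ has a decidable
satisfiability problem.
\end{theorem}

After recalling two-counter machines, we describe their runs by
rules on RDF graphs, and then express these rules by a pattern.

\subsection{Two-counter machines}

A \emph{two-counter machine} has finitely many states, among them
three distinct states $\start$, $\accept$ and $\reject$.  Every
state $p$ other than $\accept$ and $\reject$ carries one
instruction, which concerns one of the two counters and has one
of two forms:
\begin{itemize}
\item
add one to the counter and go to state $q$;
\item
if the counter is zero, go to state $q$; otherwise subtract one
from it and go to state $r$.
\end{itemize}
A \emph{configuration} is a triple $(m,p,n)$, where $p$ is a
state and $m,n \geq 0$ are the values of the first and second
counter.  The \emph{run} is the sequence of configurations
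produced from $(0,\start,0)$.  The machine \emph{accepts} or
\emph{rejects} if its run ends in the state $\accept$ or
$\reject$, respectively.  It may also run forever.

We use Minsky's simulation theorem \cite[Chapter~14]{Minsky}:
from a deterministic Turing machine $T$ and a word $w$ one can
compute a two-counter machine $M_{T,w}$ that accepts if $T$ halts
accepting $w$, and rejects if $T$ halts rejecting $w$.  (The code
of the input is loaded by initial increments.)  It has the
following standard consequence.

\begin{lemma} \label{lemsep}
No decidable set of two-counter machines contains all accepting
machines and no rejecting machine.
\end{lemma}

\begin{proof}
Suppose $\mathcal S$ is such a set.  Let $D$ be a Turing machine
that, given the code $w$ of a Turing machine $T$, rejects if
$M_{T,w} \in \mathcal S$ and accepts otherwise.  Let $d$ be the
code of $D$.  If $M_{D,d} \in \mathcal S$, then $D$ rejects $d$,
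so $M_{D,d}$ rejects.  If $M_{D,d} \notin \mathcal S$, then $D$
accepts $d$, so $M_{D,d}$ accepts.  Both cases contradict the
assumption on $\mathcal S$.
\end{proof}

\subsection{Runs as RDF graphs}

Fix a two-counter machine $M$.  We regard the natural numbers,
the states of $M$, and one more symbol $s$, for successor, as
pairwise distinct IRIs.  Configurations are then RDF triples.  We
call $(0,\start,0)$ and $(0,s,1)$ the \emph{initial triples}.

A \emph{rule} $A \Rightarrow H$ is a pair of patterns.  A graph
$G$ \emph{obeys} it if every solution of $A$ on $G$ is compatible
with a solution of $H$ on $G$, that is, if $\sem A \smallsetminus
\sem H = \emptyset$.  Let $p$ be a state whose instruction
concerns the first counter.  An instruction of the first form
gives the rule (inc) below, and one of the second form gives the
rules (zero) and (dec):
\begin{align*}
(?x,p,?y) &\;\Rightarrow\; (?x,s,?z) \AND (?z,q,?y) \tag{inc} \\
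(0,p,?y) &\;\Rightarrow\; (0,q,?y) \tag{zero} \\
(?x,p,?y) \AND (?z,s,?x) &\;\Rightarrow\; (?z,r,?y) \tag{dec}
\end{align*}
For the second counter we use the same rules, with subject and
object exchanged in each triple pattern whose predicate is a
state.

A \emph{model} of $M$ is an RDF graph that contains the initial
triples, obeys all rules of $M$, and has no triple with predicate
$\reject$.

\begin{lemma} \label{lemmodel}
If $M$ accepts, it has a model.  If $M$ rejects, it has none.
\end{lemma}

\begin{proof}
In both parts we treat instructions on the first counter; those
on the second are symmetric.

Suppose $M$ accepts, and let $N$ be the largest counter value in
its run.  Let $G$ consist of the configurations of the run and
the triples $(i,s,i+1)$ for $0 \leq i \leq N$.  This graph is
finite, contains the initial triples, and does not mention
$\reject$.  A solution of the left side of a rule for $p$ selects
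a configuration $(m,p,n)$ of the run.  For (zero) we have $m=0$,
and for (dec) we have $m>0$ with $?z$ mapped to $m-1$.  The next
configuration is therefore $(m+1,q,n)$, $(0,q,n)$ or $(m-1,r,n)$
for the three rules, respectively.  It belongs to $G$, as does
$(m,s,m+1)$, so the right side has a compatible solution.  Hence
$G$ is a model.

Now let $G$ be any graph that contains the initial triples and
obeys the rules.  Say that $a \in U$ \emph{represents} the number
$m$ if $G$ has a directed walk from $0$ to $a$ consisting of
exactly $m$ triples with predicate $s$.  We claim that for every
configuration $(m,p,n)$ of the run, $G$ has a triple $(a,p,b)$ in
which $a$ represents $m$ and $b$ represents $n$.  For the first
configuration, take $(0,\start,0)$.  Given such a triple for
$(m,p,n)$, we find one for the next configuration as follows.
\begin{itemize}
\item
If the step is an increment, (inc) gives $a'$ with $(a,s,a')$ and
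$(a',q,b)$ in $G$.  Then $a'$ represents $m+1$.
\item
If the step is a successful zero test, then $m=0$, so $a=0$, and
(zero) gives $(0,q,b) \in G$.
\item
If the step is a decrement, then $m>0$.  Let $(a',s,a)$ be the
last triple of a walk of length $m$ from $0$ to $a$.  Then $a'$
represents $m-1$, and (dec) gives $(a',r,b) \in G$.
\end{itemize}
This proves the claim.  If $M$ rejects, $G$ thus has a triple
with predicate $\reject$ and is not a model.
\end{proof}

\begin{example}
In the second part of the proof, one element may represent many
numbers.  To see why this does no harm, let $\start$ increment
the first counter and go to $p$.  Let $p$ test the same counter,
going to $\accept$ on zero and to $\reject$ after a decrement.
This machine rejects.  A graph can obey (inc) by means of the
triples $(0,s,0)$ and $(0,p,0)$, so that $0$ represents every
number.  Rule (zero) then demands the spurious triple
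$(0,\accept,0)$.  But (dec) applies as well, and still demands
$(0,\reject,0)$.
\qed
\end{example}

\subsection{Emulating difference}

To detect the violation of a rule, we need to test whether $\sem
P \smallsetminus \sem Q$ is nonempty.  Given patterns $P$ and
$Q$, let $W = (?u,?v,?w)$, with three distinct variables that
occur in neither of them.  In $\fragnb$, define
\[
P \ominus Q \;=\; \bigl(P \OPT (Q \AND W)\bigr)
  \FILTER {\neg\bound(?u)}.
\]
In the other two fragments, define
\[
P \ominus Q \;=\; \bigl(P \OPT (Q \AND W_1)\bigr) \AND W_0,
\]
where $W_i = W \FILTER C_i$ and the constraints are as follows:
\[
\begin{array}{l|cc}
 & C_0 & C_1 \\ \hline
\frageqneq & ?w={?u} & ?w\neq{?u} \\
\frageqc & ?w=0 & ?w=1
\end{array}
\]
In both rows, no mapping satisfies $C_0$ and $C_1$ together.

\begin{lemma} \label{lemdiff}
Let $G$ contain the initial triples.  In each of the three
fragments, $P \ominus Q$ has a solution on $G$ if and only if\/
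$\sem P \smallsetminus \sem Q \neq \emptyset$.
\end{lemma}

\begin{proof}
The triple $(0,\start,0)$ provides a solution of $W$ and of
$W_0$, and $(0,s,1)$ provides one of $W_1$.  Let $\mu \in \sem
P$.  As the variables of $W$ are fresh, $\mu$ is compatible with
a solution of the right operand of the displayed OPT exactly when
it is compatible with a solution of $Q$.

If it is, the OPT replaces $\mu$ by extensions that bind $?u$
and, in the second construction, satisfy $C_1$.  All of these are
removed by the final filter, or by the final join with $W_0$.  If
it is not, the OPT returns $\mu$ itself, which binds no variable
of $W$.  Then $\mu$ passes the filter, or joins with a solution
of $W_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmund}}

Fix one of the three fragments.  For a machine $M$ with rules
$A_1 \Rightarrow H_1$, \dots, $A_k \Rightarrow H_k$, form the
patterns
\begin{align*}
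E_M &= (?x,\reject,?y) \UNION (A_1 \ominus H_1) \UNION \cdots
  \UNION (A_k \ominus H_k), \\
P_M &= \bigl((0,\start,0) \AND (0,s,1)\bigr) \ominus E_M.
\end{align*}
The pattern $P_M$ is computable from $M$.  It lies in the chosen
fragment, because the rules contain no filters.

We claim that $P_M$ has a solution on $G$ exactly when $G$ is a
model of $M$.  If $G$ lacks an initial triple, then the left
operand of the outer $\ominus$ has no solution, and so neither
has $P_M$.  Otherwise the only solution of that operand is the
empty mapping, which is compatible with every mapping.  By
Lemma~\ref{lemdiff}, $P_M$ then has a solution exactly when $E_M$
has none.  By the same lemma, $E_M$ has none exactly when $G$ has
no triple with predicate $\reject$ and obeys every rule.  This
proves the claim.

By Lemma~\ref{lemmodel}, the set $\{M \mid P_M \text{ is
satisfiable}\}$ contains all accepting machines and no rejecting
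machine.  By Lemma~\ref{lemsep} it is undecidable, and hence so
is satisfiability for the fragment.  This completes the proofs of
Theorems \ref{thmund} and~\ref{thmmain}.
\qed

\begin{remark}
In $P_M$ the operator OPT is nested only two deep.  Nine
variables suffice, since all patterns $A_i \ominus H_i$ can use
the same $W$.  Moreover, neither Lemma~\ref{lemdiff} nor the
second part of Lemma~\ref{lemmodel} uses the finiteness of $G$.
So Theorem~\ref{thmund} holds under these two syntactic
restrictions, and it holds whether or not infinite graphs are
admitted.
\end{remark}

\section{Conclusion} \label{seconcl}

The undecidable side of the dichotomy comes down to three rule
forms and one induction along the run of a machine.  The filter
constraints enter only through Lemma~\ref{lemdiff}, where they
reveal whether an optional part has been matched.  In the
decidable fragments one mapping satisfies all constraints of a
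pattern, so matching an optional part with that mapping never
causes a filter to fail.

The longer route through \cite{TVZ} does yield information that
is not part of Theorem~\ref{thmmain} and that we have not
reproved.  It establishes undecidability for the algebra of
binary relations itself, and it produces patterns that use a
single fixed predicate.  For the classification of SPARQL
fragments by their filter constraints, neither is needed.

\begin{thebibliography}{ZVWW18}

\bibitem[AG08]{AG}
R.~Angles and C.~Gutierrez.
\newblock The expressive power of {SPARQL}.
\newblock In {\em Proceedings 7th International Semantic Web
  Conference}, volume 5318 of {\em Lecture Notes in Computer
  Science}, pages 114--129. Springer, 2008.

\bibitem[AP11]{AP}
M.~Arenas and J.~P\'erez.
\newblock Querying semantic web data with {SPARQL}.
\newblock In {\em Proceedings 30th ACM Symposium on Principles of
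  Database Systems}, pages 305--316. ACM, 2011.

\bibitem[BGG97]{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\newblock {\em The Classical Decision Problem}.
\newblock Springer, 1997.

\bibitem[KK19]{KK}
M.~Kaminski and E.V. Kostylev.
\newblock Subsumption of weakly well-designed {SPARQL} patterns
  is undecidable.
\newblock arXiv:1901.09353, 2019.

\bibitem[Min67]{Minsky}
M.L. Minsky.
\newblock {\em Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, 1967.

\bibitem[PAG09]{PAG}
J.~P\'erez, M.~Arenas, and C.~Gutierrez.
\newblock Semantics and complexity of {SPARQL}.
\newblock {\em ACM Transactions on Database Systems},
  34(3):article 16, 2009.

\bibitem[TVZ14]{TVZ}
T.~Tan, J.~Van~den Bussche, and X.~Zhang.
\newblock Undecidability of satisfiability in the algebra of
  finite binary relations with union, composition, and difference.
\newblock arXiv:1406.0349, 2014.

\bibitem[ZVP16]{ZVP}
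X.~Zhang, J.~Van~den Bussche, and F.~Picalausa.
\newblock On the satisfiability problem for {SPARQL} patterns.
\newblock {\em Journal of Artificial Intelligence Research},
  56:403--428, 2016.
\newblock Also arXiv:1406.1404.

\bibitem[ZVWW18]{ZVWW}
X.~Zhang, J.~Van~den Bussche, K.~Wang, and Z.~Wang.
\newblock On the satisfiability problem of patterns in {SPARQL}~1.1.
\newblock In {\em Proceedings 32nd AAAI Conference on Artificial
  Intelligence}, pages 2054--2061, 2018.

\end{thebibliography}

\end{document}
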